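# The Modified Gauss-Newton Method for Full-Rank Regression Functions: The Sharp Dimension of the Data for Which It Fails to Converge

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A regression function with $m$ unknown parameters is to be fitted to $n$ observed responses by least squares. When the parameters enter non-linearly the fit is found by iteration. In the method of Hartley (1961), each cycle minimizes the sum of squares $Q$ along the Gauss-Newton correction.

Hartley assumed two continuous derivatives, a Jacobian of full rank, and a starting value which confines the iterates to a bounded region. He proved that a *subsequence* of the iterates tends to a stationary point of $Q$. For the whole sequence he noted that failure requires two stationary points with the same value of $Q$, and he regarded such a tie as improbable. It is now known that failure is impossible for analytic regression functions. For the others, Sard's theorem confines it to a set of response vectors of measure zero.

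This paper determines how large that set can be. Under Hartley's assumptions, with $k\ge2$ continuous derivatives, the whole sequence converges from every admissible starting value, except for response vectors in a set of Hausdorff dimension at most

$$n-3+\frac1{k-1}.$$

The bound is attained for every $k$ whenever $n>m\ge2$. It equals $n-2$ in Hartley's own setting and $n-3$ for infinitely differentiable functions. It is one full dimension below the bound which the general Morse-Sard theorems give for this problem.

The assumptions and theorems are stated in Section 2. Section 3 describes the limit set of a non-convergent iteration. The upper bound is proved for $k=2$ in Section 4, which also treats ties and functions with only Hölder continuous first derivatives, and for $k\ge3$ in Section 5. Section 6 gives an example attaining the bound. Statistical consequences are drawn in Section 7, and earlier work is discussed in Section 8. A reader who wants only the conclusions may pass from Section 2 to Section 7.

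## 2. The Formulation of the Problem

The inputs $x_1,\dots,x_n$ are fixed. For $\theta\in\mathbb R^m$ let $f(\theta)\in\mathbb R^n$ have the elements $f(x_h;\theta)$, and let $J(\theta)$ be its Jacobian. For a response vector $y\in\mathbb R^n$ put

$$Q(\theta)=Q_y(\theta)=|y-f(\theta)|^2 .$$

We use the following conditions.

a. The function $f$ is of class $C^k$, where $k\in\{2,3,\dots,\infty\}$.

b. The matrix $J$ has rank $m$ throughout a bounded set $S$. We denote the interior of $S$ by $U$.

c. The starting vector $\theta_0$ satisfies $Q(\theta_0)<\inf_{\theta\notin S}Q(\theta)$.

For $k=2$ these are Hartley's conditions, except that $S$ need not be convex. We shall also consider a weaker form of a, which a implies with $\alpha=1$.

a′. The function $f$ is of class $C^1$ and $J$ is locally Hölder continuous with exponent $\alpha\in(0,1]$.

The iteration is

$$\theta_{t+1}=\theta_t+v_tD(\theta_t),\qquad D=(J^TJ)^{-1}J^T(y-f),\tag{1}$$

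where $v_t$ is any minimizer of $Q(\theta_t+vD(\theta_t))$ over $0\le v\le1$.

The *exceptional set* $E$ consists of those $y$ for which some starting vector satisfying c, and some choice of the minimizers, produce a non-convergent sequence. The *tie set* $T$ consists of those $y$ for which $Q_y$ has two stationary points in $U$ with equal values of $Q_y$ and different values of $f$. We write $\dim$ for Hausdorff dimension and read $1/(k-1)$ as $0$ when $k=\infty$.

**Theorem 1.** *Assume a and b. If $m=1$ or $m=n$, then $E$ is empty. Otherwise*

$$\dim E\le n-3+\frac1{k-1}.\tag{2}$$

*For $y\notin E$, every sequence (1) whose starting vector satisfies c converges to a solution of $\nabla Q=0$.*

**Theorem 2.** *For all $n>m\ge2$ and $k\in\{2,3,\dots,\infty\}$ there is a regression function satisfying a and b, with $S$ a ball, for which (2) is an equality. Moreover, for each $y$ in a set of that dimension, the iteration fails to converge from a non-empty open set of starting vectors satisfying c.*

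**Theorem 3.** *Assume a′ and b, and let $n>m$. Then*

$$\dim E\le n-m-1+\frac{m-1}{\alpha},\qquad \dim T\le n-m-1+\frac m\alpha .\tag{3}$$

For $\alpha=1$ the second bound is $n-1$, which gives a precise form to Hartley's remark on ties. It cannot be lowered, since a model with a reflection symmetry can have ties on an open part of a hyperplane. Thus (2) cannot be reached by excluding ties.

## 3. The Limit Set of the Iteration

The letters $c,C$ denote positive constants which may change from line to line. A *continuum* will mean a compact connected set with more than one point. We use three standard facts of topology (see Nadler (1992), Chapter 5, for the existence of the subcontinua).

(T1) Every neighborhood of a point of a continuum contains a subcontinuum.

(T2) If countably many closed sets cover a continuum, one of them contains a subcontinuum. This follows from Baire's theorem and (T1).

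(T3) A plane continuum meeting two parallel lines has a subcontinuum which lies in the closed strip between them and meets both. Disjoint continua of this latter kind meet the two lines in the same order.

**Lemma 1.** *Assume a′, b and c. The accumulation points of (1) form a compact connected subset $\Omega$ of $U$, on which $\nabla Q=0$ and $Q$ is constant.*

*Proof.* By c, the set $\{Q\le Q(\theta_0)\}$ is a compact subset of $U$, and it contains all iterates. On it $\nabla Q=-2J^TJD$. Hence $|D|$ and $|\nabla Q|$ are bounded and comparable, and $\nabla Q\cdot D\le-c|D|^2$. For $0\le v\le1$ it follows that

$$Q(\theta+vD)\le Q(\theta)-cv|D|^2+C(v|D|)^{1+\alpha}.$$

Taking for $v$ a small multiple of $|D|^{(1-\alpha)/\alpha}$, we find

$$Q(\theta_t)-Q(\theta_{t+1})\ge c|D(\theta_t)|^{1+1/\alpha}.\tag{4}$$

Thus $Q(\theta_t)$ decreases to a limit $Q^*$, while $\nabla Q(\theta_t)\to0$ and $\theta_{t+1}-\theta_t\to0$. A bounded sequence whose steps tend to zero has a connected set of accumulation points. ∎

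By the *nullity* of a stationary point we mean the dimension of the kernel of the Hessian of $Q$ there.

**Lemma 2.** *Assume a, b and c. If (1) does not converge, then $\Omega$ is a continuum and each of its points has nullity at least two.*

*Proof.* By Lemma 1, $\Omega$ is a continuum. A stationary point of nullity zero is isolated, so it cannot belong to $\Omega$.

Suppose that a point of $\Omega$ has nullity one. Choose linear coordinates $(u,w)\in\mathbb R\times\mathbb R^{m-1}$ in which $Q_{ww}$ is invertible there. In a small neighborhood the equation $Q_w=0$ defines a curve $w=\omega(u)$, and $|Q_w(u,w)|\ge c|w-\omega(u)|$. By (T1), $\Omega$ contains $(u,\omega(u))$ for all $u$ in some open interval. In a ball $B$ about one such point $\theta^\circ$, Taylor's formula gives

$$|Q-Q^*|\le C|w-\omega(u)|^2\le C|D|^2 .$$

The sequence is not eventually constant, so $D(\theta_t)\ne0$, and $e_t=Q(\theta_t)-Q^*$ is positive by (4). Whenever $\theta_t\in B$, inequality (4) with $\alpha=1$ yields

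$$\sqrt{e_t}-\sqrt{e_{t+1}}\ge\frac{e_t-e_{t+1}}{2\sqrt{e_t}}\ge c|D(\theta_t)|\ge c|\theta_{t+1}-\theta_t|.$$

Choose $t$ so that $|\theta_t-\theta^\circ|+\sqrt{e_t}/c$ is less than the radius of $B$. Summation shows that the later iterates stay in $B$ and that their steps are summable. The sequence then converges, a contradiction. ∎

If $m=1$, nullity two is impossible. If $m=n$, every stationary point in $U$ has zero residual and the invertible Hessian $2J^TJ$. In both cases $E$ is empty under a and b. From now on $n>m$.

## 4. Ties and Continua of Stationary Points

We prove Theorem 3, whose case $\alpha=1$ gives (2) for $k=2$. Put $\sigma=1$ when treating $E$ and $\sigma=0$ when treating $T$. The bound to be proved is

$$d=n-m-1+(m-\sigma)/\alpha .$$

In this section $\theta_1,\theta_2$ denote two stationary points, not iterates.

*Localization.* Consider a tie $(y,\theta_1,\theta_2)$. The residuals $r_i=y-f(\theta_i)$ are different and have equal length, so that

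$$(f(\theta_1)-f(\theta_2))\cdot r_i=\pm\tfrac12|r_1-r_2|^2\ne0 .$$

Let $\tau_i$ be the orthogonal projection onto the $(n-m-1)$-dimensional space perpendicular to $r_i$ and to the columns of $J(\theta_i)$. A vector annihilated by both $J(\theta_i)^T$ and $\tau_i$ is a multiple of $r_i$. Therefore, for all $e\in\mathbb R^n$ and $i=1,2$,

$$|e|\le C\big(|J(\theta_i)^Te|+|\tau_ie|+|(f(\theta_1)-f(\theta_2))\cdot e|\big).\tag{5}$$

With the $\tau_i$ held fixed, (5) persists when $\theta_1,\theta_2$ range over small closed cubes $W_1,W_2\subset U$ about their original positions. Let $W_0$ be a cube about $y$. The interiors of countably many such products $W_0\times W_1\times W_2$ cover all ties.

If $y\in E$, the locally injective map $f$ is not constant on the continuum $\Omega$ of Lemma 1. So $\Omega$ contains a tied pair, and by (T1) it has subcontinua in the corresponding cubes $W_1,W_2$.

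It therefore suffices to bound the dimension of a set $Z\subset W_0$ of the following kind. To each $y\in Z$ are attached sets $\Gamma_i(y)\subset W_i$, $i=1,2$, of stationary points, and $Q_y$ is constant on their union. For $\sigma=0$ they are single points. For $\sigma=1$ they are continua with diameters bounded below uniformly in $y$. In either case each $\Gamma_i(y)$ meets at least $c\delta^{-\sigma}$ cubes of a grid of mesh $\delta\le1$. All grid cubes are taken half-open.

*Cells and tubes.* Given a small $\delta_0$, put

$$\lambda=1+1/\alpha\ge2,\qquad\delta_{l+1}=\delta_l^{\lambda},\qquad\rho_l=\delta_l^\alpha .$$

Then $\rho_{l+1}=\rho_l^\lambda=\delta_l^{1+\alpha}$. The constants below do not depend on $l$ or $\delta_0$.

An *$l$-cell* is a grid cube of side $\rho_l$ in $\mathbb R^n$. An *$l$-tube of type $i$* is a pair $(P,R)$, where $P$ is a grid cube of side $\delta_l$ meeting $W_i$, and $R$ is a grid cube of side $\rho_l$ in the range of $\tau_i$ meeting $\tau_iW_0$. A point $y\in Z$ *belongs* to this tube if $\Gamma_i(y)$ meets $P$ and $\tau_iy\in R$.

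The number of $l$-tubes is at most

$$C\delta_l^{-m}\rho_l^{-(n-m-1)}=C\delta_l^{-\sigma}\rho_l^{-d},\tag{6}$$

and each $y\in Z$ belongs to at least $c\delta_l^{-\sigma}$ of each type.

We claim that if $y,\tilde y$ belong to a common $(l+1)$-tube of one type and to a common $l$-tube of the other, then

$$|y-\tilde y|\le C\rho_{l+1}.\tag{7}$$

By symmetry let the finer tube have type 1. Choose $\theta_i\in\Gamma_i(y)$ and $\tilde\theta_i\in\Gamma_i(\tilde y)$ with $|\theta_1-\tilde\theta_1|\le C\delta_{l+1}$ and $|\theta_2-\tilde\theta_2|\le C\delta_l$. We have $|\tau_1(y-\tilde y)|\le C\rho_{l+1}$. Stationarity gives

$$2|J(\theta_1)^T(y-\tilde y)|=|\nabla Q_{\tilde y}(\theta_1)|\le C\delta_{l+1}^\alpha=C\rho_{l+1}.$$

It also gives $|Q_{\tilde y}(\theta_i)-Q_{\tilde y}(\tilde\theta_i)|\le C\delta_l^{1+\alpha}$. Since both pairs are tied,

$$2|(f(\theta_1)-f(\theta_2))\cdot(y-\tilde y)|=|Q_{\tilde y}(\theta_1)-Q_{\tilde y}(\theta_2)|\le C\rho_{l+1}.$$

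Now (5) proves (7).

*The covering.* Fix $\varepsilon>0$. We define sets $Z=Z_0\supset Z_1\supset\cdots$ inductively. Call an $l$-cell and an $l$-tube *incident* if some point of $Z_l$ belongs to both. Let $N_l$ be the largest number of cells incident with one tube. Call a cell *heavy* if it is incident with more than $N_l\delta_l^{-\sigma}\rho_l^\varepsilon$ tubes. By (6) there are at most $C\rho_l^{-d-\varepsilon}$ heavy cells. Remove them from $Z_l$ to obtain $Z_{l+1}$.

We show that

$$N_{l+1}\le CN_l^2\rho_l^\varepsilon.\tag{8}$$

Fix an $(l+1)$-tube. Its points are covered by a bounded number of $l$-tubes. Those of its points which lie in $Z_{l+1}$ therefore occupy at most $CN_l$ of the $l$-cells, none of them heavy.

In one such cell choose $M$ of these points, lying in different $(l+1)$-cells. Each belongs to at least $c\delta_l^{-\sigma}$ of the $l$-tubes of the other type. By (7), each tube of that type contains a bounded number of the chosen points. Since the cell is not heavy,

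$$M\delta_l^{-\sigma}\le CN_l\delta_l^{-\sigma}\rho_l^\varepsilon .$$

Summing over the cells gives (8).

Take $\rho_0$ so small that $N_0\le\rho_0^{-n-1}$ and that the constant in (8) is at most $\rho_0^{-\varepsilon/2}$. If $N_l\le\rho_l^{-a}$ with $a\ge0$, then, because $\lambda\ge2$,

$$N_{l+1}\le\rho_l^{-2a+\varepsilon/2}\le\rho_{l+1}^{-(a-\varepsilon/(2\lambda))}.$$

The exponent falls by a fixed amount at each stage. Hence $N_L<1$ for some $L$ depending only on $n,\alpha,\varepsilon$, and $Z_L$ is empty.

The heavy cells of the first $L$ stages thus cover $Z$. The sum of the $(d+2\varepsilon)$-th powers of their diameters is at most $CL\rho_0^\varepsilon$, which tends to zero with $\rho_0$. So $\dim Z\le d+2\varepsilon$ for every $\varepsilon>0$, and Theorem 3 is proved. ∎

## 5. Regression Functions with Three or More Derivatives

It remains to prove (2) for finite $k\ge3$, since the case $k=\infty$ follows by letting $k$ increase. We need the decomposition of Morse (1939) in a form with parameters, as in Moreira (2001). We include its short proof.

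**Lemma 3.** *Let $q\ge1$ be an integer and $A$ a bounded set of points $(u,p)\in\mathbb R^j\times\mathbb R^e$. Then $A$ is a countable union of sets $A'$ with the following property. There are a selection $x$ of the coordinates of $u$ and a globally defined $C^1$ map $\psi$ such that $u=\psi(x,p)$ on $A'$. Moreover, every $C^q$ function $g$ on $\mathbb R^{j+e}$ vanishing on $A$ satisfies*

$$|g(\psi(\tilde x,p),p)|\le C|\tilde x-x|^q\tag{9}$$

*for $(u,p)\in A'$ and $\tilde x$ in any bounded set. The constant depends on $g$, $A'$ and that bounded set.*

*Proof.* If $j=0$ or $q=1$, take $x=u$ and $\psi(x,p)=x$. Otherwise use induction on $j+q$. Let $A^*$ be the set of points of $A$ at which $g_u=0$ for every $C^q$ function $g$ vanishing on $A$. Apply the case $(j,q-1)$ to $A^*$. It bounds $g_u$, and integration along the segment from $x$ to $\tilde x$ gives (9).

Near any other point of $A$, the implicit function theorem places $A$ in a $C^q$ graph, say $u_j=\chi(u_1,\dots,u_{j-1},p)$. After shrinking the neighborhood we may take $\chi$ to be globally defined. Apply the case $(j-1,q)$ to the projection of this part of $A$, with $\chi$ substituted for $u_j$ in $g$. Countably many such neighborhoods cover $A\setminus A^*$. ∎

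*Reduction to the degenerate parameters.* Let $\theta^0\in U$ be a stationary point of nullity $j\ge2$ for the response $y^0$. Its residual has length $r>0$. After a rigid motion of $\mathbb R^n$ and a local $C^k$ change of parameters,

$$f(u,w)=(u,w,g(u,w),\hat g(u,w)),\qquad y^0=(0,0,r,0).$$

Here $u\in\mathbb R^j$ and $w\in\mathbb R^{m-j}$. The scalar $g$ and the vector $\hat g$ vanish with their first derivatives at the origin, which corresponds to $\theta^0$. The kernel of the Hessian there is the $u$-space. These changes preserve stationary points and their nullities.

Write $y=(z,y',s,y'')$ correspondingly, and put $\tau=(y',y'')\in\mathbb R^{n-j-1}$ and $p=(s,\tau)$. Then

$$\tfrac12(Q_y-|y|^2)=G(u,w,p)-z\cdot u,\qquad G=\tfrac12|f|^2-y'\cdot w-sg-y''\cdot\hat g .$$

At the base point the Hessian of $G$ in $(u,w)$ is $I-r\nabla^2g$. Hence $g_{uu}=I/r$ and $G_{uw}=0$ there, and $G_{ww}$ is invertible. The equation $G_w=0$ has a local $C^{k-1}$ solution $w=\omega(u,p)$, with $\omega_u=0$ at the base point.

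Let $H(u,p)=G(u,\omega(u,p),p)$ and $F=H_u$. The first derivatives of $H$ are $G_u$ and $G_p$ evaluated at $w=\omega$, so $H$ is of class $C^k$. The matrix $F_u$ is the Schur complement of $G_{ww}$ in the Hessian. The nearby stationary points of nullity $j$ are therefore given by

$$w=\omega(u,p),\qquad z=F(u,p),\qquad F_u(u,p)=0.\tag{10}$$

From $H_s=-g(u,\omega(u,p))$ we get $F_{us}=-I/r$ at the base point. Choose a closed box $N$ about that point on which

$$\|F_{us}+I/r\|\le1/(2r).$$

Extend $F$ from a neighborhood of $N$ to a $C^{k-1}$ function with compact support, and put $A=\{(u,p)\in N:F_u=0\}$.

*Three estimates.* The trace of $F_u$ is Lipschitz and its $s$-derivative on $N$ is at most $-j/(2r)$. So any two points of $A$ satisfy

$$|s-\tilde s|\le C(|u-\tilde u|+|\tau-\tilde\tau|).\tag{11}$$

Next, within $N$ the $s$-derivative of $(u-u')\cdot(F(u,s,\tau)-F(u',s,\tau))$ is at most $-|u-u'|^2/(2r)$. Hence, if $F(u,\tilde s,\tau)=F(u',\tilde s,\tau)$, then

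$$|F(u,s,\tau)-F(u',s,\tau)|\ge|u-u'|\,|s-\tilde s|/(2r).\tag{12}$$

Finally apply Lemma 3 to $A$, with $q=k-2$. For $(u,p),(\tilde u,\tilde p)$ in one piece $A'$ we claim that

$$|F(\tilde u,p)-F(u,p)|\le C(|u-\tilde u|^{k-1}+|p-\tilde p|^2).\tag{13}$$

Let $x,\tilde x$ be the selected coordinates of $u,\tilde u$, and put $\hat u=\psi(\tilde x,p)$. Integration of (9), applied to the elements of $F_u$, gives $|F(\hat u,p)-F(u,p)|\le C|x-\tilde x|^{k-1}$. Also $|\hat u-\tilde u|\le C|p-\tilde p|$. Since $F_u$ is Lipschitz and vanishes at $(\tilde u,\tilde p)$, it follows that $|F(\hat u,p)-F(\tilde u,p)|\le C|p-\tilde p|^2$. This proves (13). The inequality extends to the closure of $A'$, so we now take the pieces to be closed.

*Decomposition of $E$.* For each $j$, countably many of the above coordinate neighborhoods cover all pairs $(\theta,y)$ with $\theta\in U$ stationary of nullity $j$.

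Let $y\in E$, and let $j$ be the least nullity on its continuum $\Omega$. By Lemma 2, $j\ge2$. By upper semicontinuity the nullity equals $j$ on a relatively open part of $\Omega$. By (T1), (T2) and (10), there are a coordinate neighborhood, a piece $A'$ and a continuum $\Gamma(y)\subset\mathbb R^j$ with

$$(u,p)\in A',\qquad F(u,p)=z\qquad\text{for all }u\in\Gamma(y).$$

Some coordinate, say $u_1$, takes on $\Gamma(y)$ all values in an interval $[a,b]$ with rational ends $a<b$. Thus $E$ is a countable union of bounded sets $Z$, on each of which $j$, the neighborhood, the piece, the coordinate and the interval are fixed.

For $y,\tilde y\in Z$, $u\in\Gamma(y)$ and $\tilde u\in\Gamma(\tilde y)$, inequality (13) implies

$$|y-\tilde y|\le C(|u-\tilde u|^{k-1}+|s-\tilde s|+|\tau-\tilde\tau|).\tag{14}$$

Let $\delta$ be small and $\rho=\delta^{k-1}$. Divide the range of $\tau$ into at most $C\rho^{-(n-j-1)}$ cubes of side $\rho$, and let $Z'$ be the part of $Z$ over one of them.

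*Nullity $j\ge3$.* Take a maximal $\rho$-separated subset of $Z'$, with $M$ points. Each of their continua meets at least $c/\delta$ of the $C\delta^{-j}$ relevant grid cubes of side $\delta$ in $u$-space.

Consider the points whose continua meet one given cube. By (11), their values of $s$ lie in an interval of length $C\delta$. By (14), a subinterval of length $\rho$ accounts for a bounded number of them. So there are at most $C\delta/\rho$ such points, and

$$M\le C\delta^{2-j}/\rho .$$

Hence $Z$ is covered by $C\rho^{-(n-j)}\delta^{2-j}$ balls of radius $\rho$, and

$$\dim Z\le n-j+\frac{j-2}{k-1}\le n-3+\frac1{k-1}.$$

*Nullity $j=2$.* Take a maximal $\Lambda\rho$-separated subset of $Z'$, with $M$ points. Here $\Lambda$ is a large fixed number, on which the constants $C$ do not depend. If two of the continua met, (11) and (14) would give $|y-\tilde y|\le C\rho$. So they are disjoint.

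By (T3) we can choose points $u(y),u'(y)\in\Gamma(y)$ on the lines $u_1=a$ and $u_1=b$, occurring in the same order on both lines. Let $y,\tilde y$ be neighbors in this order, with chosen points $u,u'$ and $\tilde u,\tilde u'$. We claim that

$$|u-\tilde u|+|u'-\tilde u'|>\delta.\tag{15}$$

Suppose not. Then $|s-\tilde s|\le C\delta$ by (11). Apply (13) on both lines and use $F(u,p)=F(u',p)$. This gives

$$|F(\tilde u,s,\tau)-F(\tilde u',s,\tau)|\le C(\rho+\delta|s-\tilde s|).$$

Replacing $\tau$ by $\tilde\tau$ changes the left side by at most $C\rho$. Since $F(\tilde u,\tilde p)=F(\tilde u',\tilde p)$, inequality (12) now yields

$$(b-a)|s-\tilde s|/(2r)\le C(\rho+\delta|s-\tilde s|).$$

For small $\delta$ we conclude that $|s-\tilde s|\le C\rho$. Then (14) gives $|y-\tilde y|\le C\rho$, which contradicts the separation. This proves (15).

Summed over all pairs of neighbors, the left sides of (15) total at most twice the diameter of $N$. Therefore $M\le C/\delta$. So $Z$ is covered by $C\rho^{-(n-3)}\delta^{-1}$ balls of radius $\Lambda\rho$, and again $\dim Z\le n-3+1/(k-1)$.

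This proves (2). The last assertion of Theorem 1 follows from Lemma 1. ∎

## 6. Illustration by an Example Which Attains the Bound

We prove Theorem 2, first for $m=2$ and $n=3$, with $\theta=(\varphi,w)$. The parameter $w$ will descend towards a point of a Cantor set selected by the data. The gaps of that set contain barriers, which can be passed only near $\varphi=1$ or only near $\varphi=-1$.

*The regression function.* Start with $[0,1]$. At stage $l\ge1$ remove from the middle of each remaining interval an open gap of length

$$\gamma_l=\frac{2^{1-l}}{l(l+1)}.$$

This leaves $2^l$ intervals of level $l$, each of length $2^{-l}/(l+1)$. Let $K$ be the resulting Cantor set.

Let $\beta$ vanish outside $(0,1)$, be proportional to $\exp(-1/(x(1-x)))$ inside, and have integral one. For a gap $I=(a,a+\gamma_l)$ put $\beta_I(w)=\beta((w-a)/\gamma_l)$. Put $k_l=k$ if $k$ is finite and $k_l=l+1$ if $k=\infty$. Define $G$ and $B$ by $G(0)=G'(0)=0$ and

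$$G''(w)=\sum_I\frac{\gamma_l^{k_l-2}}{l^3}\beta_I(w),\qquad B(\varphi,w)=\sum_I\frac{\gamma_l^{k_l}}{l}\big(\varphi-(-1)^l\big)^2\beta_I(w),$$

where $l$ is the stage of $I$.

The terms live on disjoint gaps. Their derivatives of each finite order up to $k-2$ and $k$ respectively tend to zero as $l\to\infty$, uniformly for bounded $\varphi$. So $G$ and $B$ are non-negative functions of class $C^k$, and $\nabla B=0$ when $w\in K$.

The function $G'$ is strictly increasing on $[0,1]$. It rises by $g_l=\gamma_l^{k_l-1}/l^3$ across a gap of stage $l$. Since $\gamma_i\le2^{l-i}\gamma_l$ for $i\ge l$, its rise across an interval of level $l-1$ is

$$\sum_{i\ge l}2^{i-l}g_i\le\gamma_l^{k_l-1}\sum_{i\ge l}i^{-3}\le2\gamma_l^{k_l-1}/l^2.\tag{16}$$

Let $V\ge0$ be a smooth function equal to $0$ for $|\theta|^2\le2$ and to $|\theta|^2$ for $|\theta|^2\ge3$. For a small $\kappa>0$ put

$$P=V+\kappa(G+B),\qquad R=(4-w^2+2P)^{1/2},\qquad f=(R\cos\varphi,\ R\sin\varphi,\ w).$$

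Then $R\ge1$, the function $f$ is of class $C^k$, and

$$J^TJ=\begin{pmatrix}R^2+R_\varphi^2&R_\varphi R_w\\R_\varphi R_w&1+R_w^2\end{pmatrix}$$

has determinant $\Delta=R^2(1+R_w^2)+R_\varphi^2\ge1$. Thus a and b hold for every ball $S$.

*The data.* Let $K^*$ be the set of points of $K$ which fall in the left-hand subinterval at infinitely many even stages and at infinitely many odd stages. For $w^*\in K^*$ take

$$\eta=G'(w^*),\qquad y=(0,0,\kappa\eta).$$

Then $Q=4+\kappa^2\eta^2+2(P-\kappa\eta w)$. This tends to infinity with $|\theta|$, uniformly in $w^*$. For one sufficiently large ball $S$, condition c therefore holds for all these $y$ and all starting vectors in

$$\Pi=[-1,1]\times(w^*,1].$$

On $\Pi$ we have $V=0$ and $R_\varphi=\kappa B_\varphi/R$. With $\xi=G'(w)-\eta+B_w$, the correction in (1) is

$$D_\varphi=-\kappa\lambda B_\varphi,\qquad D_w=-\kappa(\mu\xi-\nu B_\varphi^2),\tag{17}$$

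where

$$\lambda=\frac{1+R_w^2-\kappa R_w\xi/R}{\Delta},\qquad\mu=\frac{R^2+R_\varphi^2}{\Delta},\qquad\nu=\frac{\kappa R_w}{R\Delta}.$$

For all small $\kappa$ we have $c\le\lambda,\mu\le C$ and $|\nu|\le C$. Here and below the constants are independent of $\kappa$ and $w^*$.

*The iterates stay in $\Pi$.* If $w\in K$, a step does not change $\varphi$. In a gap of stage $l$, a step with any $v\in[0,1]$ multiplies $\varphi-(-1)^l$ by a number in $[1-C\kappa,1]$. So $\varphi$ stays in $[-1,1]$.

Since $G'$ and $\nabla B$ are Lipschitz on $[-1,1]\times[0,1]$, (17) gives

$$|D_w|\le C\kappa\,\big(w-a+G'(a)-\eta\big)\qquad\text{for }a\in K,\quad w^*\le a\le w.\tag{18}$$

With $a=w^*$ this shows that $w$ stays above $w^*$. Also $G'(w)\ge\eta$ and $1\in K$, so $D_w\le C\kappa(1-w)$ and $w$ does not exceed $1$.

There is no stationary point in $\Pi$. Indeed $B_\varphi=0$ implies $B_w=0$, and then $\xi=G'(w)-\eta>0$. By Lemma 1, therefore, $w_t\to w^*$.

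*The iterates do not converge.* Let $l$ be a large stage at which $w^*$ falls to the left of the gap $(a,a+\gamma_l)$ removed from its interval. Let $t$ be the first index with $w_{t+1}<a+0.6\gamma_l$. For large $l$ the starting value lies above the gap, so $w_t\ge a+0.6\gamma_l$.

By (16), $G'(a)-\eta\le2\gamma_l$. Thus (18) gives $|D_w(\theta_t)|\le(w_t-a)/3$ if $\kappa$ is small enough, independently of $l$. It follows that

$$0.6\le(w_t-a)/\gamma_l\le0.9,\qquad D_w(\theta_t)<0 .$$

By (17), the second inequality implies $-B_w\le G'(w_t)-\eta+CB_\varphi^2$ at $\theta_t$. On $[0.6,0.9]$ we have $\beta'\le-c$. Using (16) again, we obtain

$$c\,\frac{\gamma_l^{k_l-1}}{l}\big(\varphi_t-(-1)^l\big)^2\le\frac{2\gamma_l^{k_l-1}}{l^2}+\frac{C\gamma_l^{2k_l}}{l^2}.$$

Hence $(\varphi_t-(-1)^l)^2\le C/l$. The index $t$ tends to infinity with $l$, because $0<w_t-w^*\le2^{1-l}$. Both parities of $l$ occur infinitely often. So $(1,w^*)$ and $(-1,w^*)$ are both accumulation points, for every start in $\Pi$.

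*The dimension.* The probability measure which gives mass $2^{-l}$ to each interval of level $l$ is carried by $K^*$. In particular $K^*$ is not empty, which is all that is needed for $k=\infty$.

The images under $G'$ of different intervals of level $l$ are at least $g_l$ apart. The image measure therefore gives mass at most $2^{-l}$ to any set of diameter less than $g_l$. For finite $k$ we have $l^{-1}\log_2(1/g_l)\to k-1$, and the mass distribution principle gives

$$\dim G'(K^*)\ge1/(k-1).$$

*General $m$ and $n$.* Use the regression function $(f(\varphi,w),\theta',0)\in\mathbb R^n$, with $\theta'\in\mathbb R^{m-2}$. Let the last $n-3$ responses and the starting value of $\theta'$ range over unit cubes. Conditions a, b and c hold for a large ball $S$.

The matrix $J^TJ$ is block diagonal, so (17) is unchanged. The argument used only (17), the bounds $0\le v_t\le1$ and Lemma 1, and it applies as it stands. Hence $E$ contains

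$$\{(0,0)\}\times\kappa G'(K^*)\times[0,1]^{n-3},$$

a set of dimension at least $n-3+1/(k-1)$. Together with Theorem 1 this proves Theorem 2. ∎

## 7. Statistical Consequences

Assume b and let $y$ be random. The set $E$ lies in a Borel set of the same dimension, and it does not depend on the starting vector. In each of the following cases, therefore, the whole iteration converges with probability one from every start satisfying c, even one computed from the data.

(i) The function $f$ is of class $C^2$, and $y$ has a density on a $C^1$ hypersurface. This covers continuously distributed responses which have been centered, or converted to shares of their total.

(ii) The function $f$ is of class $C^3$, and $y$ has a density on a $C^1$ submanifold of codimension two. This covers responses with a joint density which have then been standardized to sample mean zero and sample variance one.

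(iii) Condition a′ holds with $\alpha>(m-1)/(m+1)$, where $n>m$, and $y$ has a density on $\mathbb R^n$. No second derivatives are required.

In (i) and (ii) the whole sample space has Lebesgue measure zero, so a theorem about almost every $y\in\mathbb R^n$ does not apply. Two restrictions on the responses are the most that can be allowed in general. If the first three responses are fixed as in Section 6, the iteration can fail with probability one even for $f$ of class $C^\infty$.

These statements concern convergence to a stationary point. As in Hartley's theorem, the limit need not be the absolute minimum.

## 8. Some Comparisons with Earlier Work

The connectedness in Lemma 1 is classical (Ostrowski (1966)). For analytic objectives, Absil, Mahony and Andrews (2005) derived convergence of descent methods from the Łojasiewicz inequality, and Lageman (2007) extended this to analytic-geometric categories. For analytic $f$, which includes Hartley's exponential example, $E$ is thus already known to be empty. The summation in Lemma 2 is the Łojasiewicz argument. The principle that a one-dimensional kernel forces convergence is known for gradient-like systems from Hale and Raugel (1992). We claim no novelty for Lemmas 1 to 3.

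Without analyticity, the standard tool is Sard's theorem, applied to the map $(\theta,r)\mapsto f(\theta)+r$ on the normal bundle (Milnor (1963), §6). It shows that for almost every $y$ all stationary points are non-degenerate, so that $E$ has measure zero. Pázman (1984) proved the related fact that the least squares estimate is unique with probability one.

Finer general theorems can be applied to the same map, which is of class $C^{k-1}$. The coarea inequality (Federer (1969), 2.10.25) gives $\dim E\le n-1$. The theorem of Hajłasz, Korobkov and Kristensen (2017) on the size of critical fibers, combined with Lemma 2, gives $n-2+1/(k-1)$. This is the best bound we know how to extract from earlier results. Theorem 1 lowers it by one for every $k$. The gain comes from the curvature of the spheres on which the distance to $y$ is constant, which enters through (5) and (12).

For *absolute* minima, Erdős (1946) bounded the dimension of the set of points having several nearest points in a closed set. His bounds are $n-1$ for two nearest points and $n-2$ for three. An iteration may accumulate at any stationary level, and Section 4 accordingly treats all levels at once.

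Non-convergent descent paths for a single smooth objective go back to Curry (1944); see also Absil, Mahony and Andrews (2005). The use of Cantor sets to produce many critical values goes back to Whitney (1935). Section 6 draws on both ideas, but obtains one regression function which fails for a set of data of the largest possible dimension. The divergent Gauss-Newton example of Mascarenhas (2014) is of another kind, since its step multipliers tend to zero and its accumulation points are not stationary. We have kept the rank condition b throughout.

Finally, the proof of Theorem 1 uses only three properties of the iterates. They stay in a compact subset of $U$, their steps are at most $C|\nabla Q|$, and each step lowers $Q$ by at least $c|\nabla Q|^2$. The bound (2) therefore holds for any other method with these properties, such as the Gauss-Newton method with Armijo step halving under conditions a, b and c.

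## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005), Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Curry, H. B. (1944), The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.* 2, 258–261.

Erdős, P. (1946), On the Hausdorff dimension of some sets in Euclidean space. *Bull. Amer. Math. Soc.* 52, 107–109.

Federer, H. (1969), *Geometric Measure Theory*. Springer.

Hajłasz, P., Korobkov, M. V. and Kristensen, J. (2017), A bridge between Dubovitskiĭ–Federer theorems and the coarea formula. *J. Funct. Anal.* 272, 1265–1295.

Hale, J. K. and Raugel, G. (1992), Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.* 43, 63–124.

Hartley, H. O. (1961), The modified Gauss-Newton method for the fitting of non-linear regression functions by least squares. *Technometrics* 3, 269–280.

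Lageman, C. (2007), Pointwise convergence of gradient-like systems. *Math. Nachr.* 280, 1543–1558.

Mascarenhas, W. F. (2014), The divergence of the BFGS and Gauss Newton methods. *Math. Program.* 147, 253–276.

Milnor, J. (1963), *Morse Theory*. Princeton University Press.

Moreira, C. G. (2001), Hausdorff measures and the Morse-Sard theorem. *Publ. Mat.* 45, 149–162.

Morse, A. P. (1939), The behavior of a function on its critical set. *Ann. of Math.* 40, 62–70.

Nadler, S. B. (1992), *Continuum Theory: An Introduction*. Marcel Dekker.

Ostrowski, A. M. (1966), *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press.

Pázman, A. (1984), Nonlinear least squares – uniqueness versus ambiguity. *Math. Operationsforsch. Statist. Ser. Statist.* 15, 323–336.

Whitney, H. (1935), A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514–517.
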